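# Stable Finite-Time Consensus at the Square Root of the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for decentralized learning with finite-time consensus (FTC) sequences require every combination matrix to preserve the average and to be non-expansive. The short FTC sequences known for general graphs do not meet this requirement. We determine the shortest length of a sequence that does, up to polylogarithmic factors, on every graph of at most polylogarithmic degree. The answer is $\gamma^{-1/2}$, where $\gamma$ is the spectral gap of the fastest-mixing static combination matrix. The construction returns the exact average and uses no auxiliary variables, while the matching lower bound also holds for approximate sequences. Hence trading accuracy for length gains at most a polylogarithmic factor. The construction uses self-weights as low as $-1/3$, and some negative weight is necessary in general. On arbitrary graphs the bounds agree up to a further power of the maximum degree.

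## I. Introduction and Related Work

Let $K\ge3$ agents, linked by a connected undirected graph $\mathcal G$ of maximum degree $\Delta$, cooperate to minimize an average of local costs. Diffusion and gradient-tracking methods alternate local updates with mixing steps $x_i=A_ix_{i-1}$, where $A_i$ respects $\mathcal G$. The quality of a sequence of $\tau$ such matrices is measured by

$$\epsilon_\tau=\Big\|A_\tau\cdots A_1-\tfrac1K\mathbf 1\mathbf 1^{\mathsf T}\Big\|. \tag{1}$$

It is an exact FTC sequence when $\epsilon_\tau=0$.

Fainman and Vlaski [1], [2] analyze gradient tracking with $\epsilon_\tau\geq0$. The network enters their steady-state bounds chiefly through the ratio $\tau/(1-\epsilon_\tau)$, and they suggest that a short approximate sequence may be preferable to an exact one. Their analysis requires each matrix to preserve the average and to have spectral radius one. We call symmetric matrices of this kind *stable*. This raises two questions. How small can the ratio be on a given graph? How much is lost by insisting on $\epsilon_\tau=0$?

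Existing constructions do not answer them. With unrestricted matrices, the consensus number lies between the diameter and twice the radius [4] (see also [5]), but the individual steps are not stable. The $K(K-1)/2$ matrices of [6] are only required to be row-stochastic. Spectral constructions [7] use up to $K-1$ factors, whose norms can be large. Short stable sequences are known for specially designed topologies [8], [9]. Momentum and Chebyshev methods [10], [11] have a square-root dependence on the spectral gap, but store additional variables and converge only asymptotically. Narayanan [12] accelerates averaging across one sparse cut with non-convex updates, which are not required to be stable.

Let $\gamma$ be the largest spectral gap of a nonnegative stable matrix on $\mathcal G$. We prove that every stable sequence with $\epsilon_\tau<1$ satisfies

$$\frac{\tau}{1-\epsilon_\tau}\ \ge\ \frac{1}{\sqrt2\,\Delta^{1/4}\sqrt\gamma},$$

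and that every graph has a stable sequence with

$$\epsilon_\tau=0,\qquad \tau=\widetilde O\big(\Delta/\sqrt\gamma\big).$$

Throughout, $\widetilde O$ hides a factor $C(\log K)^C$ with $C$ an absolute constant.

The construction is the main contribution, and it borrows several ideas from quantum algorithms. Lemma 6 adapts Szegedy's walk [13] and the catalyst of Belovs and Yolcu [14]. Our circuits are combined in the manner of block encodings [15]. The three-agent gate below acts as an elastic collision, and the connection between collisions and Grover search is due to Brown [16]. The lower bound is a hybrid argument [17]. The link between squared path congestion and eigenvalues in Lemma 4 follows the approach of Biswal, Lee and Rao [18].

## II. Analysis

### A. Overview

We group the agents into cells of constant size. The differences between values within a cell serve as working registers, which can be manipulated without changing the cell averages (Section II-C). These registers can compute a flow that balances any given disagreement exactly (Section II-D).

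Section II-E builds a sequence $M$ that removes a disagreement exactly, provided that the registers hold a small copy of it. An arbitrary initial state contains no such copy. The key observation, in Section II-F, is that running $M$ in reverse order creates one, because the range of $M^{\mathsf T}$ is orthogonal to the kernel of $M$.

### B. Assumptions

**Assumption 1 (Stable combination matrices).** Each $A_i$ is symmetric, satisfies $A_i\mathbf 1=\mathbf 1$, has spectral radius one, and vanishes on pairs of distinct non-adjacent agents.

As in the learned sequences of [3], no sign constraint is imposed. As in [2], individual matrices need not be primitive. We set $\gamma=\max_P(1-\lambda_2(P))$, where $P$ ranges over nonnegative stable matrices. Thus $0<\gamma\le2$.

Every matrix we construct is a direct sum of identity blocks and the following *gates*, placed on disjoint edges and three-agent paths:

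$$\Gamma_2(a)=\begin{bmatrix}1-a&a\\a&1-a\end{bmatrix},\quad 0\le a\le1,$$

$$\Gamma_3(a)=\begin{bmatrix}1-a&a&0\\a&1-2a&a\\0&a&1-a\end{bmatrix},\quad 0\le a\le\tfrac23.$$

Their eigenvalues are $1,1-2a$ and $1,1-a,1-3a$, so such matrices are stable. The gate $\Gamma_2(1)$ is a swap.

For a graph $F$, write $\mathcal E_F(x)=\sum_{uv\in F}(x_u-x_v)^2$.

### C. Cells and Local Operations

Suppose that the agents are partitioned into cells $C_v$, indexed by the nodes of a graph $H$. A *round* applies gates to disjoint ordered pairs and triples of agents, each contained in $C_u\cup C_v$ for some edge $uv$ of $H$. These agents need not be adjacent in $\mathcal G$.

**Lemma 1 (Cells).** Fix a constant $m\ge2$. For all sufficiently large $K$, there are a partition into cells of sizes $m_v\in[m,2m)$ and a graph $H$ on the cells such that:

1. $H$ has maximum degree at most three and has a Hamiltonian path.
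2. The second smallest Laplacian eigenvalue $\lambda$ of $H$ satisfies $1/\lambda=\widetilde O(1/\gamma)$.
3. Every round is a product of $\widetilde O(\Delta)$ stable matrices made of gates.

*Proof.* Walk around a rooted spanning tree of $\mathcal G$ in depth-first order. List agents of even depth at their first visit and agents of odd depth at their last visit. Consecutive listed agents are at most three steps apart [19].

Put $t=\lceil10\ln(3K)\rceil$, $s=4t+1$ and $r=4ms$. Cut the list into cells of $m$ agents, and cut the cells into *groups* of $s$ cells. In both cases, merge the remainder into the last part. A group has at most $r$ agents. Its *segment* is the part of the walk from its first agent to the first agent of the next group, or to its own last agent if there is no next group. Segments have $O(r)$ agents, and each agent lies in $O(\Delta)$ segments.

*Sparsification.* Let $P$ attain $\gamma$. Contract the groups, adding the edge weights of $P$, to obtain weights $w_e$ and a Laplacian $L$. Its diagonal entries are at most $r$, and

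$$y^{\mathsf T}Ly\ge\gamma\min_c\|y-c\mathbf 1\|^2.$$

We use a variant of effective-resistance sampling [20]. A spanning tree drawn with probability proportional to the product of its weights contains $e$ with probability $w_eR_e$, where $R_e$ is the effective resistance (Kirchhoff's theorem). Root this tree at a fixed group. Let every other group draw $t$ independent edges from the law of its parent edge, and give each drawn edge weight $1/(tR_e)$.

The resulting Laplacian $L'$ has expectation $L$. After conjugation by $L^{-1/2}$ on $\mathbf 1^\perp$, it is a sum of independent positive semidefinite matrices of norm $1/t$ whose expectations add to $I$. By the matrix Chernoff bound [21], such a sum has spectrum in $[\frac12,\frac32]$ except with probability at most $2Ke^{-t/10}<1$. Fix an outcome with $\frac12L\preceq L'\preceq\frac32L$.

*Degree reduction.* Represent each contracted edge by one edge of $\mathcal G$. If a group $g'$ drew the edge to $g$, say that $g'$ *enters at* the endpoint $k\in g$ of its representative. For each agent $k$, arrange the groups entering at $k$ in a balanced binary tree. Join $g$ and the roots of the trees of its agents by a path starting at $g$. This gives a tree $F_g$ of depth at most $r+\log_2K$.

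The edges entering $g$ have total weight at most $L'_{gg}\le2r$. By Cauchy–Schwarz,

$$\frac\gamma2\min_c\|y-c\mathbf 1\|^2\le y^{\mathsf T}L'y\le2r(r+\log_2K)\sum_g\mathcal E_{F_g}(y). \tag{2}$$

Each group has total degree at most $4t+1=s$ in these trees. We can therefore attach each tree edge to a cell of its own in each of its two groups. Add the path through all cells in order, merge parallel edges, and call the result $H$. Property 1 holds.

Given $x$ on the cells, let $y_g$ be its value at the first cell of $g$. The path edges give $\sum_g\sum_{v\in g}(x_v-y_g)^2\le4s^2\mathcal E_H(x)$. Hence $\sum_g\mathcal E_{F_g}(y)=\widetilde O(1)\mathcal E_H(x)$, and (2) yields $\min_c\|x-c\mathbf 1\|^2=\widetilde O(1/\gamma)\mathcal E_H(x)$. This is property 2.

*Simulation.* For each edge $e$ of $H$, take the segments of the groups at its ends. Add the agent $k$ if $e$ belongs to the binary tree of $k$. Add the segment of $g$ if $e$ belongs to the path in $F_g$. These agents induce a connected subgraph $\mathcal G_e$ of size $\widetilde O(1)$.

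Each segment is used $\widetilde O(1)$ times, and each agent is added individually at most $\Delta$ times. The subgraphs can therefore be colored with $\widetilde O(\Delta)$ colors so that those of equal color are disjoint. To apply a gate within $\mathcal G_e$, move its values onto an edge or three-agent path using $O(|\mathcal G_e|^2)$ swaps, apply the gate, and undo the swaps. A round has $O(1)$ gates per edge of $H$, so treating the colors in turn proves property 3. ∎

The next lemma turns a small family of gates into arbitrary strict contractions, without approximation error.

**Lemma 2 (Exact synthesis).** Let $U$ be a finite set of unit vectors with algebraic inner products, spanning a space $\mathcal X$ of dimension $n\ge3$. Suppose that $U$ cannot be split into two nonempty orthogonal parts, and that $|\langle u,u'\rangle|\in\{1/3,1/\sqrt3\}$ for some $u,u'\in U$.

For $0<\delta\le\frac12$, every linear map $X$ on $\mathcal X$ with $\|X\|\le1-\delta$ is a product of $O(\log^2(1/\delta))$ maps $I-auu^{\mathsf T}$, with $u\in U$ and $a\in[0,2]$. The implied constant depends only on $U$.

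*Proof.* Call such a product a word.

*Density.* The maps with $a=2$ are reflections. Those for $u,u'$ compose to a rotation with cosine $-7/9$ or $-1/3$. By Niven's theorem its angle is an irrational multiple of $\pi$. The closure of the reflection group therefore contains the orthogonal group of a plane.

Suppose the closure contains $O(\mathcal Y)$ for a proper subspace $\mathcal Y$ of dimension at least two, spanned by vectors of $U$. Some $u\in U$ lies in neither $\mathcal Y$ nor $\mathcal Y^\perp$. Its reflection moves $\mathcal Y$ to another hyperplane of $\mathcal Y'=\mathcal Y+\mathbb Ru$. The quotient $\mathfrak{so}(\mathcal Y')/\mathfrak{so}(\mathcal Y)\cong\mathcal Y$ is irreducible under $\mathfrak{so}(\mathcal Y)$, so the closure contains $O(\mathcal Y')$. By induction it is $O(\mathcal X)$.

The Solovay–Kitaev theorem [22, Thm. 1.2] states, in particular, that a finite inverse-closed set of algebraic matrices generating a dense subgroup of $SO(n)$, $n\geq3$, approximates every element within $\eta$ by a product of length $O(\log^2(1/\eta))$. Apply it to products of two reflections. The singular value decomposition writes any contraction as

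$$Q_0D_1Q_1\cdots D_nQ_n,\qquad Q_i\in O(\mathcal X),\quad D_i=I-a_iuu^{\mathsf T},\quad a_i\in[0,1], \tag{3}$$

for a fixed $u\in U$. Hence words of length $O(\log^2(1/\eta))$ approximate every contraction within $\eta$.

*A ball of words near the identity.* The orbit of $U$ under the reflection group is dense in the sphere. For $v$ in this orbit and $a\in[0,2]$, the map $I-avv^{\mathsf T}$ is a word. We claim that there are orbit vectors $v_i$ for which the polynomial map

$$\Phi(a)=\prod_{i=1}^q(I-a_iv_iv_i^{\mathsf T})$$

has surjective differential somewhere.

Use nearly orthonormal vectors in the middle factors to produce an invertible $Z$ such that $ZZ^{\mathsf T}$ has distinct eigenvalues. On each side put factors with $a_i=0$ whose matrices $v_iv_i^{\mathsf T}$ span the space $\mathrm{Sym}$ of symmetric maps. The range of the differential then contains $\mathrm{Sym}\,Z+Z\,\mathrm{Sym}$. If $Y$ is orthogonal to this space, both $YZ^{\mathsf T}$ and $Z^{\mathsf T}Y$ are skew. It follows that $YZ^{\mathsf T}$ commutes with $ZZ^{\mathsf T}$, so it is diagonal in an orthonormal eigenbasis. Being skew, it vanishes. Thus $Y=0$, proving the claim.

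Some maximal minor of the differential is therefore nonzero at a point $a^0\in(0,1)^q$. At $\theta a^0$ this minor is a nonzero polynomial in $\theta$. For small $\theta>0$, the least singular value of the differential there is at least $c\theta^j$, for constants $c>0$ and $j$. Second derivatives are bounded. Applying the quantitative inverse function theorem on a ball of radius $c'\theta^{j+1}$ shows that $\Phi([0,2]^q)$ contains a ball of radius $c''\theta^{2j+1}$ about $\Phi_\theta=\Phi(\theta a^0)$. Also $\Phi_\theta=I+O(\theta)$.

*Correction.* Let $X=(1-\delta)Q$ with $Q$ orthogonal. Take $\theta$ to be a small constant times $\delta$. Then $X\Phi_\theta^{-1}$ is a contraction whose inverse has norm at most two. Approximate it by a word $W$, within a small constant times $\theta^{2j+1}$. Then $W^{-1}X$ lies in the ball above, so $X=W\Phi(a)$ for some $a\in[0,2]^q$.

For general $X$, apply (3) to $X/(1-\delta)$ and multiply each $Q_i$ by $(1-\delta)^{1/(n+1)}$. ∎

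In each cell, designate two disjoint pairs of agents as *heavy units*. Every other agent is a *light unit*. Let $\mathcal C\subset\mathbb R^K$ be the subspace on which the two agents of each heavy unit agree. One round of gates $\Gamma_2(1/2)$ maps any state into $\mathcal C$. All later rounds will preserve $\mathcal C$.

Let $u\in\mathcal C$ be a zero-sum unit vector supported on a light unit and one other unit. On $\mathcal C$, the map $I-auu^{\mathsf T}$ is a single gate. It is $\Gamma_2(a/2)$ if both units are light. Otherwise it is $\Gamma_3(a/3)$, with the light unit in the middle.

Each cell also contains $\omega$ *registers*, which are disjoint pairs of light units. The constant $\omega$ is fixed in Section II-D. A register on agents $k,\ell$ has direction $r=(e_k-e_\ell)/\sqrt2$ and content $\langle x,r\rangle$. Writing $\mathbf 1_v$ for the indicator of $C_v$, we consider states of the form

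$$\sum_vy_v\mathbf 1_v+\sum_rz_r\,r. \tag{4}$$

A *circuit* is a sequence of layers acting on the contents $z_r$. Each layer applies linear maps of norm at most one to disjoint single registers or pairs of registers, the members of a pair lying at equal or adjacent nodes of $H$. The *depth* is the number of layers.

**Lemma 3 (Local operations).**

(a) In each cell, choose at least four units, including two light units and one heavy unit. Choose a map of norm at most $1-\delta$ on the zero-sum vectors of $\mathcal C$ supported on them, where $0<\delta\le\frac12$. These maps can be applied simultaneously in $O(\log^2(1/\delta))$ rounds, fixing the orthogonal complement in $\mathcal C$.

(b) For a circuit of depth $n$, there are $O(n\log^2(2n))$ rounds that act on every state (4) by leaving $y$ unchanged and replacing $z$ with one half of the circuit's output.

*Proof.* For (a), apply Lemma 2 to the vectors $u$ joining one fixed light unit to the other chosen units. No two are orthogonal. A light–light vector and a light–heavy vector have inner product $\pm1/\sqrt3$.

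For (b), consider a pair of registers $r,r'$. Let $h$ equal $\frac12$ on one heavy unit in the cell of $r$, and $-\frac12$ on the other. Let $F$ be the round that pairs the positive and negative agents of $r$ with the positive and negative heavy units, and applies $\Gamma_3(2/3)$ to both triples. On $\mathcal C$, it is an orthogonal involution with

$$Fr=-\tfrac13r+\tfrac{2\sqrt2}3h.$$

Thus $I-a(Fr)(Fr)^{\mathsf T}=F(I-arr^{\mathsf T})F$ takes three rounds. Define $F'$ in the same way from $r'$ and the same $h$.

Lemma 2 applies to $U=\{r,Fr,F'r',r'\}$. With $\theta=2^{-1/n}$, it implements $\theta$ times any contraction on $\mathrm{span}(r,r')$, sends $h$ to zero, and fixes every vector of $\mathcal C$ orthogonal to $r,r',h$. This includes all $\mathbf 1_v$ and all other registers. Unpaired registers are scaled, with the extra factor $\theta$, by single gates. Each $h$ serves at most $\omega$ pairs per layer, which we treat in turn. After $n$ layers the common factor is $\theta^n=\frac12$. ∎

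### D. Computing a Balancing Flow

Let $H$ have $N$ nodes, and put $T=\lceil\lambda^{-1/2}\rceil$. Orient its edges, with the Hamiltonian path pointing forward. Let $B$ be the incidence matrix, with $B_{ev}=1$ at the tail of $e$ and $-1$ at its head. Then $B^{\mathsf T}f$ is the net outflow of a flow $f$.

The Hamiltonian path gives $\lambda\ge4/N^2$, so $T\le N$. We can therefore cut this path into $2^b$ *pieces*, each with between $T$ and $2T$ nodes. The last node of a piece is its *root*.

For a family of simple paths, let $n_v$ and $n_e$ count the paths through a node and an edge. The family is a *$D$-bundle* if each of its paths $p$ satisfies $\sum_{v\in p}n_v\le D$.

**Lemma 4 (Paths).** There is an integer $D\ge 4T$, with $D=O(T\log^2N)$, such that any collection of disjoint pairs of roots can be joined by paths that split into $O(\log N)$ $D$-bundles.

*Proof.* Suppose there are $q$ pairs. First allow the $j$-th path $p_j$ to have its ends anywhere in its two pieces, and choose the paths to minimize $Q=\sum_vn_v^2$. Give each edge $uv$ length $2+2n_u+2n_v$.

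Removing $p_j$ lowers $Q$ by at least $\sum_{v\in p_j}n_v$. Inserting a replacement raises it by at most the length of the replacement. Hence $\sum_{v\in p_j}n_v\le\operatorname{dist}(x,y)$ for all $x,y$ in the two respective pieces. Choose $T$ disjoint pairs $(x,y)$ for each $j$. Summing gives

$$TQ\le\sum_{(x,y)}\operatorname{dist}(x,y).$$

Bourgain's theorem [23], [24] provides, for any $N$-point metric, a random real 1-Lipschitz function $g$ with $\mathbb E|g(x)-g(y)|\ge c\operatorname{dist}(x,y)/\log N$ for all $x,y$. Let $Z$ be the set of $2qT$ chosen nodes. Some 1-Lipschitz $g$, shifted to have median zero on $H$, therefore satisfies

$$TQ\le O(\log N)\sum_{x\in Z}|g(x)|. \tag{5}$$

Set $h_i=(g-12Ti)_+$ for $i\ge0$. Its support has at most $N/2$ nodes, so the definition of $\lambda$ gives $\|h_i\|^2\le2T^2\mathcal E_H(h_i)$. Using the Lipschitz property and the degree bound,

$$\|h_i\|^2\le72T^2\big(|\operatorname{supp}h_i|+Q\big).$$

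For $i\geq1$ we have $|\operatorname{supp}h_i|\le\|h_{i-1}\|^2/(144T^2)$, and so

$$\|h_i\|^2\le\tfrac12\|h_{i-1}\|^2+72T^2Q.$$

At $i=\lceil\log_2N\rceil$ this yields $\|h_i\|^2\le216T^2Q$. The same argument applies to $-g$. By Cauchy–Schwarz,

$$\sum_{x\in Z}|g(x)|=O\big(qT^2\log N+T\sqrt{qTQ}\big).$$

Together with (5), this gives $Q=O(qT\log^2N)$.

Extend the paths within their end pieces to the roots, and erase loops. This raises at most $4qT$ of the counts $n_v$, each by at most one, so the bound on $Q$ persists. Since $Q=\sum_j\sum_{v\in p_j}n_v$, at least half the paths satisfy $\sum_{v\in p_j}n_v\le2Q/q$. They form a bundle. Remove their pairs and repeat. ∎

A circuit *computes* a matrix $X$ if, started with $d$ in its input registers and zero elsewhere, it ends with $Xd$ in its output registers and zero elsewhere. An output indexed by an edge is stored at its tail.

**Lemma 5 (Flow circuit).** There are $S_0=\widetilde O(T)$ and a matrix $R$, satisfying $B^{\mathsf T}Rd=d$ for all $d\perp\mathbf 1$, such that $R/S_0$ is computed in depth $\widetilde O(T)$. The projection $I-uu^{\mathsf T}$, for any unit $u\in\mathbb R^N$, is also computed in depth $\widetilde O(T)$. The number of registers used per node is an absolute constant.

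*Proof.* By successive rotations, a register holding $z$ can emit $a_1z,a_2z,\ldots$ whenever $\sum_ia_i^2\le1$. By transposition, a register can accumulate $\sum_ia_iz_i$ from values arriving one at a time. Consequently, circuits for $X_1,\ldots,X_q$ can be run in turn to compute $q^{-1}\sum_iX_i$, with $O(1)$ additional registers per node.

*Within pieces.* Let $s_i$ be the sum of the first $i$ inputs of a piece. Move a carrier along the piece, holding $s_i/\sqrt{2i}$ after $i\geq1$ nodes. At the next node, combine it with the input to produce the new carrier and the output $s_{i+1}/(4T)$. This rank-one map has squared norm

$$(2i+1)\Big(\frac1{2i+2}+\frac1{16T^2}\Big)\le1\qquad(0\le i<2T).$$

Let $R_0d$ be the flow that sends $s_i$ over the $i$-th edge of each piece. Let $\sigma$ place the sum of each piece at its root. We have computed $R_0d/(4T)$ and, after scaling down, $\sigma/\sqrt{4T}$. Moreover, $B^{\mathsf T}R_0d=d-\sigma$.

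*Along a bundle.* Send one carrier along each path at unit speed. Choose the start times greedily in $\{0,\ldots,D-1\}$ so that carriers never occupy the same node simultaneously. This is possible because at most $\sum_{v\in p}(n_v-1)<D$ times are forbidden for $p$. Values can thus be transported between the ends of the paths, in either direction, in depth $O(D)$.

Alternatively, a carrier starting with $z_p$ can emit $z_p\sqrt{n_e/D}$ at each edge $e\in p$, since $\sum_{e\in p}n_e\le D$. A register at $e$ accumulates these emissions with coefficients $\pm n_e^{-1/2}$, signed by the direction of travel. The result is $D^{-1/2}$ times the flow that sends $z_p$ along every path $p$.

*Between pieces.* Label the roots by $\{0,1\}^b$. Let $\sigma^0=\sigma$, and obtain $\sigma^i$ from $\sigma^{i-1}$ by averaging the pairs of roots that differ in bit $i$. If $d\perp\mathbf 1$, then $\sigma^b=0$.

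Join each such pair $u,v$ by a path from Lemma 4, and send $(\sigma^{i-1}_u-\sigma^{i-1}_v)/2$ along it from $u$ to $v$. This flow $R_id$ has net outflow $\sigma^{i-1}-\sigma^i$. Therefore $R=\sum_{i=0}^bR_i$ satisfies $B^{\mathsf T}Rd=d$ for $d\perp\mathbf 1$.

Pair averaging and taking half a difference are contractions, so transport along bundles computes them at the existing scale. Split each $R_i$, $i\ge1$, by bundle. Then $R$ is a sum of $q=O(\log^2N)$ terms, each computed in depth $\widetilde O(T)$ after division by $4T$ or $\sqrt{4TD}$. Scale them down to the common divisor $D$ and take $S_0=qD$.

*Projection.* Rotations along a breadth-first tree, from the leaves upward, send $u$ to the coordinate vector of the tree's root. Erase that coordinate and undo the rotations. The depth is $O(\operatorname{diam}H)$. The Alon–Milman bound [25] for degree at most three gives $\operatorname{diam}H=O(\lambda^{-1/2}\log N)$. ∎

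Fix $\omega$ large enough for these circuits and five further registers per node. It does not depend on $m$.

### E. Consensus Error

In each cell, reserve four more light units: three *ports* and one *inlet*. Assign a distinct port to each incident edge of $H$. Write $p_{v,e}$ and $q_v$ for the coordinate vectors of the ports and the inlet. We have now reserved $m_0=2\omega+8$ agents per cell. The remaining agents are *tanks*.

Set

$$C_0=1+\sqrt{2m_0},\qquad m=\lceil2048C_0^2\rceil,\qquad\alpha=16C_0/m.$$

These are absolute constants, and

$$8m\alpha^2\le1. \tag{6}$$

Let $r_v$ be the input register of cell $v$. For $d\in\mathbb R^N$, define

$$\Theta d=\sum_vd_v\Big(\frac{\mathbf 1_v}{m_v}+\alpha r_v\Big). \tag{7}$$

In this state the values in cell $v$ sum to $d_v$, and its input register holds $\alpha d_v$.

**Lemma 6 (Removing a known disagreement).** There is a product $M$ of $\widetilde O(T)$ rounds such that $M\Theta d=0$ for every $d\perp\mathbf 1$.

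*Proof.* Put

$$S=\lceil\max(m^2,32S_0/\alpha)\rceil,\qquad\rho=1-\frac1S,\qquad c=2\sum_{t=0}^{S-1}\rho^t\ge S.$$

In each cell, assign the times $0,\ldots,S-1$ cyclically to the tanks. Let $\pi_v$ be the probability vector that gives each tank the sum of $2\rho^t/c$ over its assigned times. Since $\rho^t$ decreases, any two tank entries differ by at most $2/c$. Comparison with the uniform distribution on the tanks gives

$$\Big\|\pi_v-\frac{\mathbf 1_v}{m_v}\Big\|\le\frac{2\sqrt{2m}}{S}+\sqrt{\frac1{m_v-m_0}-\frac1{m_v}}\le\frac{C_0}m. \tag{8}$$

*Preparation.* Let $f=Rd$. Consider a circuit that splits its input $z$, applies Lemma 5 to one part, and splits each edge output between the two ends of the edge. It can leave $z_v/2$ in $r_v$, and $(Rz)_e/(2S_0)$ in a register $r_{v,e}$ at each end $v$ of $e$. Running it on $\Theta d$ through Lemma 3(b) gives contents $\alpha d_v/4$ and $\alpha f_e/(4S_0)$.

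On the zero-sum space of cell $v$, apply the map

$$r_v\mapsto\frac4\alpha\Big(\pi_v-\frac{\mathbf 1_v}{m_v}\Big),\qquad r_{v,e}\mapsto\frac{4S_0}{\alpha c}B_{ev}(p_{v,e}-q_v),$$

extended by zero on the complement of these registers. The first part has norm at most $1/4$ by (8). The second has norm at most $8S_0/(\alpha c)\le1/4$, as there are at most three ports. Lemma 3(a) therefore applies, and the state becomes

$$\sum_v\Big(d_v\pi_v+\frac1c\sum_{e\ni v}B_{ev}f_e\,(p_{v,e}-q_v)\Big). \tag{9}$$

*Draining.* We maintain the following values at the start of step $t$:

- Port $(v,e)$ holds $\rho^tB_{ev}f_e/c$.
- Inlet $v$ holds $-\rho^td_v/c$.
- Each tank of $v$ holds the sum of $2\rho^{t'}d_v/c$ over its assigned times $t'\ge t$.
- All other agents hold zero.

Since $B^{\mathsf T}f=d$, state (9) has this form for $t=0$. Step $t$ has three parts.

1. Swap the two ports of every edge. This negates the port values.
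2. The tank assigned to $t$ holds $\theta d_v/c$, where $\theta\ge2\rho^t$ does not depend on $d$. Apply $\Gamma_2\big(2\rho^t/(\theta+\rho^t)\big)$ to this tank and the inlet. It transfers $2\rho^td_v/c$, which negates the inlet value.
3. The ports and the inlet again sum to zero. Apply $-\rho I$ on the zero-sum space of these four units and one heavy unit, using Lemma 3(a).

These operations produce the stated values for $t+1$. After $S$ steps the tanks are empty, and the values in each cell sum to zero. Applying the zero map on each cell's zero-sum space gives the zero state.

No gate depends on $d$. Preparation takes $\widetilde O(T)$ rounds, and draining takes $O(S\log^2S)=\widetilde O(T)$ rounds. ∎

### F. Main Result

**Theorem 1.** Let $\mathcal G$ be a connected graph with $K\geq3$ agents and maximum degree $\Delta$.

(a) There is a sequence satisfying Assumption 1 with

$$A_\tau\cdots A_1=\tfrac1K\mathbf 1\mathbf 1^{\mathsf T},\qquad\tau\le\frac{C\Delta(\log K)^C}{\sqrt\gamma},$$

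where $C$ is an absolute constant. At each step, every agent communicates with at most two neighbors. All off-diagonal weights are nonnegative, and all self-weights are at least $-1/3$.

(b) Every sequence satisfying Assumption 1 obeys

$$\tau\ge\frac{1-\epsilon_\tau}{\sqrt2\,\Delta^{1/4}\sqrt\gamma}.$$

*Proof of (a).* Suppose first that $K$ is large enough for Lemma 1. Let the initial state have average $\bar x$, which every gate preserves. One round brings the state to some $x\in\mathcal C$.

Each round is symmetric, so the rounds of $M$ in reverse order produce $y=M^{\mathsf T}x\in\mathcal C$. Let $\bar y_v$ be the average of $y$ on cell $v$, and let $z_v=\langle y,r_v\rangle$. For every $d\perp\mathbf 1$, Lemma 6 gives

$$\sum_vd_v(\bar y_v+\alpha z_v)=\langle y,\Theta d\rangle=\langle x,M\Theta d\rangle=0.$$

Hence there is a scalar $\beta$ with

$$z=(\beta\mathbf 1-\bar y)/\alpha. \tag{10}$$

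Up to a common offset, the registers now contain an amplified copy of the cell averages.

Apply $\frac12r_vr_v^{\mathsf T}$ on each cell's zero-sum space. The state becomes $\sum_v(\bar y_v\mathbf 1_v+\frac12z_vr_v)$. Define

$$\Lambda=\operatorname{diag}(m_v),\qquad u_v=\sqrt{m_v/K},\qquad Y=\Lambda^{1/2}(I-uu^{\mathsf T})\Lambda^{1/2}.$$

Then $Y\mathbf 1=0$. The vector $d=Y\bar y$ has entries $m_v(\bar y_v-\bar x)$ and is orthogonal to $\mathbf 1$.

By (6), $2\alpha\Lambda^{1/2}$ is a contraction. Lemma 5 therefore gives a circuit computing $-4\alpha^2Y$, with inputs and outputs in the registers $r_v$. Run it through Lemma 3(b). By (10), the new contents are

$$\tfrac12(-4\alpha^2Y)\tfrac z2=\alpha d.$$

The state is now exactly $\bar x\mathbf 1+\Theta d$. Applying $M$ gives $\bar x\mathbf 1$.

We have used $\widetilde O(T)=\widetilde O(\gamma^{-1/2})$ rounds, none depending on the initial state. Lemma 1 converts them into $\widetilde O(\Delta\gamma^{-1/2})$ stable matrices made of gates.

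For bounded $K$, any construction from gates of length bounded in terms of $K$ suffices. If $j$ agents agree, let one further agent interact with each of them in turn through $\Gamma_2(1/(j+1)),\ldots,\Gamma_2(1/2)$. Then all $j+1$ agree. Swaps bring the required values onto an edge and back, and induction completes the construction.

*Proof of (b).* The average $\bar A=\tau^{-1}\sum_iA_i$ is stable, so its rows have Euclidean norm at most one. The off-diagonal weights $|\bar a_{k\ell}|/\sqrt\Delta$ thus have row sums at most one. They define a nonnegative stable matrix, whose gap is at most $\gamma$. Consequently some unit $x\perp\mathbf 1$ satisfies

$$x^{\mathsf T}(I-\bar A)x\le\sum_{k<\ell}|\bar a_{k\ell}|(x_k-x_\ell)^2\le\sqrt\Delta\,\gamma.$$

Use the identity

$$I-A_\tau\cdots A_1=\sum_{i=1}^\tau A_\tau\cdots A_{i+1}(I-A_i), \tag{11}$$

together with $(I-A_i)^2\preceq2(I-A_i)$. Cauchy–Schwarz gives

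$$1-\epsilon_\tau\le\sum_i\|(I-A_i)x\|\le\tau\sqrt{2x^{\mathsf T}(I-\bar A)x}\le\tau\sqrt{2\sqrt\Delta\,\gamma}.\qquad∎$$

Combining the two parts answers both questions of Section I.

**Corollary 1.** If a graph has a stable sequence of length $\tau$ and error $\epsilon_\tau<1$, then it has an exact stable sequence of length

$$\widetilde O\Big(\Delta^{5/4}\frac{\tau}{1-\epsilon_\tau}\Big).$$

On graphs of at most polylogarithmic degree, the infimum of $\tau/(1-\epsilon_\tau)$ and the shortest exact length both equal $\gamma^{-1/2}$, up to polylogarithmic factors.

## III. Examples and Discussion

**Stability and nonnegativity have different costs.** The complete binary tree has $\gamma=\Theta(1/K)$. For the upper bound, test the indicator of one of the two main subtrees. For the lower bound, use edge weights $1/3$ and apply Cauchy–Schwarz along root paths with weight $2^{j/2}$ at depth $j$. An edge at that depth lies on at most $K2^{-j}$ root paths.

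Nonnegative stable matrices keep the values of that indicator in $[0,1]$, so each step moves at most one unit of mass out of the subtree. They need $\Omega(K)$ steps even to reach $\epsilon_\tau\le\frac12$ (compare [12]). The three classes therefore behave differently on the same graph:

| Combination matrices | Shortest exact sequence on the binary tree |
|---|---|
| Unrestricted [4] | $\Theta(\log K)$ |
| Stable (Theorem 1) | $\sqrt K$, up to polylogarithmic factors |
| Stable and nonnegative | $\Omega(K)$ |

In particular, the bound by twice the radius does not extend to the sequences covered by [1], [2].

**A power of the degree is necessary.** On a star, a stable matrix has nonnegative edge weights with sum at most two, because the diagonal entries of $I-A_i$ lie in $[0,2]$. Hence the positive semidefinite matrix $I-A_i$ has trace at most four. Taking traces in (11) gives $(K-1)(1-\epsilon_\tau)\le4\tau$. Uniform edge weights show that $\gamma\ge1/\Delta$, so

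$$\tau\ge\tfrac14(1-\epsilon_\tau)\sqrt{\Delta/\gamma}.$$

The best exponent of $\Delta$ in Theorem 1(a) lies between $1/2$ and $1$. We have not determined it.

**Interleaving with learning.** Diffusion and both recursions of Aug-DGM have the form $x_i=A_i(x_{i-1}+u_i+s_i)$. Suppose that $\mathbb E\|u_i\|^2\le\zeta^2$, and that $s_i$ is a martingale difference with $\mathbb E\|s_i\|^2\le\sigma^2$.

Cycle through the sequence of Theorem 1. Any $2\tau$ consecutive matrices contain a full period, and every partial product has norm at most one. For $i\ge2\tau$, the deviation $\widehat x_i$ from the network average therefore satisfies

$$\mathbb E\|\widehat x_i\|^2\le8\tau^2\zeta^2+4\tau\sigma^2.$$

For bounded degree, this is $\widetilde O(\zeta^2/\gamma+\sigma^2/\sqrt\gamma)$. By comparison, when $\gamma\le\frac12$, every nonnegative static stable matrix has worst-case steady-state error $\Omega(\zeta^2/\gamma^2+\sigma^2/\gamma)$, obtained by taking both inputs along its second eigenvector. This comparison concerns the mixing recursion, and does not claim an optimal rate for a complete learning algorithm.

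**Implementation.** If each matrix is implemented with error at most $\eta$ in norm, stability gives $\epsilon_\tau\le(1+\eta)^\tau-1$. Thus $O(\log(K/\epsilon))$ bits per weight suffice for accuracy $\epsilon$. However, the design uses knowledge of the whole graph, and its constants are very large. The theorem identifies the optimal scaling and leaves room for approximate sequences to be better on networks of moderate size.

## IV. Conclusion

On every graph of at most polylogarithmic degree, stable combination matrices can compute the exact average in $\gamma^{-1/2}$ steps up to polylogarithmic factors, with one stored value per agent. No stable sequence can even halve the worst-case disagreement substantially faster. On these graphs, the length of stable FTC sequences is governed by the spectral gap, and exactness costs at most a polylogarithmic factor.
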